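# When Is It Safe to Switch? Sharp Step Size Thresholds for Decentralized Primal-Dual Saddle Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm C-DPSSG of Sharma, Narayanan and Balamurugan switches once between two gradient oracles, each with its own step size, inside a compressed decentralized primal-dual method (IPDHG). We ask what happens when the switch is repeated. With their uncompressed parameters, changing mode every four iterations causes exponential divergence on every connected graph. We then determine how far apart the step sizes may be. For smooth problems and arbitrary switching, the critical log-ratio is asymptotically $\frac\pi2\min_\beta(\sqrt\beta+\mu\bar s/\sqrt\beta)$. Here $\bar s$ is the central step size, $\mu$ is the strong convexity parameter, and $\beta$ ranges over the positive eigenvalues of the scaled network Laplacian. For random switching we find the exact small-step threshold on every graph. Under a fair coin, the ratios that are safe for all graphs and all non-smooth problems end at $2+\sqrt3$. Below these thresholds we prove linear convergence up to an explicit noise floor, allowing compression and an uncoordinated choice of oracles.

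## I. Introduction

We study the problem
$$\min_x\max_y\ \frac1m\sum_{i=1}^m f_i(x,y)+g(x)-r(y)\tag{SPP}$$
on a network of $m\ge2$ nodes with no server. Node $i$ holds a smooth, $\mu$-strongly convex-strongly concave function $f_i=\frac1n\sum_{l=1}^n f_{il}$. The convex functions $g,r$ are known to all nodes.

Sharma et al. [1] solve (SPP) by an inexact primal dual hybrid gradient method (IPDHG). They run it first with a plain stochastic gradient oracle (GSGO), and then with a variance reduced oracle (SVRGO) and a smaller step. Their analysis pays a constant factor for this single switch.

A rule that reconsiders its choice during the run may switch many times. For centralized gradient descent ascent this is harmless, because every admissible step contracts the same distance. We ask whether it is harmless for IPDHG and, if not, how different the step sizes may be. Our **contributions** are as follows.

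1. With the uncompressed parameters of [1], repeated switching diverges on every graph (Proposition 1). A single switch can also fail if one node is one iteration late (Proposition 2).
2. We find the critical step size ratio under arbitrary switching for smooth problems, including its leading constant (Theorem 1). For non-smooth problems we give a safe range, which is sharp up to a constant under a mild spectral condition (Theorem 2).
3. We find the exact small-step critical ratio when a switch occurs with probability $q\le1/2$ at each iteration (Theorem 3). Over all graphs, rarer switching tolerates a *smaller* ratio.
4. Scaling the consensus parameter as the square of the step size is the only rule that is safe for all problems and graphs (Proposition 3).

To our knowledge, these are the first sharp thresholds for persistent step size switching in this family of decentralized methods.

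**Notations:** Let $z=(x,y)$, $h(z)=g(x)+r(y)$, $F_{il}=(\nabla_xf_{il},-\nabla_yf_{il})$ and $F_i=\frac1n\sum_lF_{il}$. The saddle point is $z^\star$. Bold symbols stack the local copies, so $\mathbf F(\mathbf z)=(F_i(z^i))_i$. The vector $\bar{\mathbf F}$ consists of $m$ copies of $\frac1m\sum_iF_i(z^\star)$, and it vanishes if $h=0$. For the gossip matrix $W$ and consensus parameter $\gamma>0$, put $B=\frac\gamma2(I-W)\otimes I$. Its positive eigenvalues form the set $\mathcal B$, with extremes $\beta_{\min}$ and $\beta_{\max}$.

**Paper Organization:** Sections II and III set up the algorithm and assumptions. Section IV shows how switching fails, and Section V gives the thresholds. Related work and numerical values follow in Sections VI and VII. Proofs are in the appendices.

## II. Algorithm Development

With a time-varying step size $s_t$, IPDHG reads
$$\begin{aligned}
\nu_t&=\mathbf z_t-s_t(\mathcal G_t+D_t), & \hat\nu_t&=H_t+Q(\nu_t-H_t),\\
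D_{t+1}&=D_t+s_t^{-1}B\hat\nu_t, & H_{t+1}&=H_t+\alpha(\hat\nu_t-H_t),\\
\mathbf z_{t+1}&=\operatorname{prox}_{s_th}(\nu_t-B\hat\nu_t).
\end{aligned}\tag{1}$$
The nodes start at a common point, with $D_0=0$ and $H_0=\tilde{\mathbf z}_0=\mathbf z_0$. At each iteration node $i$ chooses an oracle on its own, draws $l$ uniformly, and computes
$$\text{GSGO: }\ \mathcal G^i=F_{il}(z^i),\qquad\text{SVRGO: }\ \mathcal G^i=F_{il}(z^i)-F_{il}(\tilde z^i)+F_i(\tilde z^i).$$
Whichever oracle is active, $\tilde z^i$ is then reset to $z^i_t$ with probability $p>0$. Without the variable $y$, (1) is Prox-LEAD [4], which contains LEAD [3] and the dual-variable form of smooth NIDS [2].

A *schedule of spread $\eta$* has $s_t=\bar s\rho_t$ with $|\log\rho_t|\le\eta/2$. Each $s_t$ may depend on the past. We put $a=\mu\bar s$.

**Error recursion.** Let $D^\star=\bar{\mathbf F}-\mathbf F(\mathbf z^\star)$ and $\nu_t^\star=\mathbf z^\star-s_t\bar{\mathbf F}$. Then $B\nu_t^\star=0$, $\mathbf z^\star=\operatorname{prox}_{s_th}(\nu_t^\star)$, and $D_t-D^\star$ lies in the range of $B$. Define
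$$e=\mathbf z_t-\mathbf z^\star,\quad v=\bar s(\mathbf F(\mathbf z_t)-\mathbf F(\mathbf z^\star)),\quad\zeta=\bar s(\mathcal G_t-\mathbf F(\mathbf z_t)),\quad\zeta'=\hat\nu_t-\nu_t .$$

We work in an orthonormal eigenbasis of $B$, and use the same letter for a vector and its coordinates. For a coordinate with eigenvalue $\beta$, set $\sigma=\sqrt\beta=\sin\theta$ and $c=\sqrt{1-\beta}$. Let $u$ be $c/\sigma$ times the coordinate of $\bar s(D_t-D^\star)$, with $u=0$ if $\beta=0$.

The coordinate of $\nu_t-\nu_t^\star$ is $e-\rho(v+\zeta)-\rho\sigma u/c$. Hence (1) gives
$$\binom{\hat e}{u^+}=M_\rho\binom{e-\rho(v+\zeta)}{u}+\zeta'\binom{-\beta}{c\sigma/\rho},\qquad M_\rho=c\begin{pmatrix}c&-\rho\sigma\\ \sigma/\rho&c\end{pmatrix}.\tag{2}$$
The new error satisfies $\|e^+\|\le\|\hat e\|$, and $e^+=\hat e$ if $h=0$.

Let $R_\theta$ denote rotation by $\theta$, and let $T_\rho=\operatorname{diag}(\rho^{-1/2},\rho^{1/2})$. Then $M_\rho=c\,T_\rho^{-1}R_\theta T_\rho$. Each network mode is thus a weakly damped oscillator whose orbits are ellipses. The step size determines the shape of these ellipses, so well-timed switches can add energy.

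## III. Assumptions

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex-strongly concave, each $F_{il}$ is $L$-Lipschitz, and $g,r$ are proper, closed and convex. We write $\kappa=L/\mu$.

**Assumption 2.** The compressor uses fresh randomness and satisfies $\mathbb EQ(w)=w$ and $\mathbb E\|Q(w)-w\|^2\le\delta\|w\|^2$. Moreover $0<\alpha\le1/(1+\delta)$.

**Assumption 3.** The matrix $W$ is symmetric and stochastic, its eigenvalue $1$ is simple, and $\beta_{\max}\le1/2$.

Our $L$ is at most twice the blockwise constant of [1]. Assumption 1 gives
$$\langle v,e\rangle\ge a\|e\|^2,\qquad\|v\|\le\kappa a\|e\|.\tag{3}$$
The convergence theorems require $\omega=\kappa^2a+\delta\beta_{\max}/a$ to be small. Both kinds of restriction also appear in [1].

## IV. Understanding the Behavior of IPDHG at a Switch

We say that IPDHG *diverges* if $\limsup_tt^{-1}\log\mathbb E\|\mathbf z_t-\mathbf z^\star\|^2>0$. One family of examples suffices for all our exponential divergence results. Given $\beta\in\mathcal B$, let $b$ be a corresponding eigenvector of $W$. The *test problem* has scalar $x,y$, $h=0$ and
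$$f_{il}(x,y)=\tfrac\mu2x^2+b_ix-\tfrac L2y^2 .$$
Both oracles are exact on it.

Suppose the schedule is independent of the compressor. Conditionally on the schedule, the mean $\xi_t$ of the coordinates $(e,u)$ of the $x$-block along $b$ satisfies
$$\xi_{t+1}=M_{\rho_t}\operatorname{diag}(1-\rho_ta,1)\,\xi_t,\qquad\xi_0=(0,u_0),\quad u_0\ne0.\tag{4}$$
The first row expresses $u_t$ through $e_t$ and $e_{t+1}$. By Jensen's inequality, exponential growth of $\mathbb E|\xi_t|^2$ therefore implies divergence, for every compressor. Note also that two different values of $\rho_0$ give linearly independent vectors $\xi_1$.

Without compression and with uniform sampling, [1] uses $\beta_{\max}=1/8$ and the step sizes $1/(4\sqrt2L\kappa)$ and $1/(24L\kappa)$. Their ratio is $3\sqrt2$.

**Proposition 1.** *Use these parameters on any connected graph, with $\kappa\ge2$. There is a schedule that, after its first iteration, changes mode every four iterations and diverges on a test problem.*

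A second difficulty concerns timing. In the implementation of [1], node $i$ transmits $Q^i_t=Q(\nu^i_t-H^i_t)$ and maintains
$$H^{i,w}_{t+1}=H^{i,w}_t+\alpha(WQ_t)^i,\qquad H_0^w=WH_0.$$
It uses $H_t^{i,w}+(WQ_t)^i$ in place of $(W\hat\nu_t)^i$. The two phases have different values $\alpha_0\ne\alpha$, and each node computes its own switching time.

**Proposition 2.** *Let $h=0$. Suppose node 1 switches at iteration $T+1$ and all other nodes switch at iteration $T$. On the event $((I-W)Q_T)^1\ne0$, the sequence $\mathbf z_t$ is unbounded.*

Neither proposition contradicts the theorems of [1], which concern one simultaneous switch. From now on the nodes share their parameters. They need not share their oracles.

## V. IPDHG with Repeated Switching

Let $\mathcal S_t$ be the set of nodes using GSGO at iteration $t$. Define
$$\Phi_t=\|e_t\|^2+\|u_t\|^2+\frac{\kappa^2a^2}p\|\tilde{\mathbf z}_t-\mathbf z^\star\|^2+\frac{\delta\beta_{\max}}\alpha\|H_t-\mathbf z^\star+\bar s\bar{\mathbf F}\|^2,$$
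$$\Sigma_t=\frac1n\sum_{i\in\mathcal S_t}\sum_l\|F_{il}(z^\star)-F_i(z^\star)\|^2+\delta\beta_{\max}\|\bar{\mathbf F}\|^2 .$$
We call IPDHG *stable with margin $\iota$* if, for every choice of oracles,
$$\mathbb E\Phi_t\le C(1-\lambda)^t\Phi_0+C\bar s^2\sum_{k<t}(1-\lambda)^{t-1-k}\,\mathbb E\Sigma_k,\qquad\lambda=C^{-1}\min\{\iota a,\iota\beta_{\min},p,\alpha\}.\tag{5}$$
The constant $C$ is absolute unless stated otherwise. Once all nodes use SVRGO, (5) gives linear convergence to $z^\star$ whenever $h=0$ or $\delta=0$, even if the step size keeps switching.

### A. Arbitrary Switching

Define
$$\eta_\star=\frac\pi2\min_{\beta\in\mathcal B}\Big(\sqrt\beta+\frac a{\sqrt\beta}\Big).$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for every $\vartheta\le1/2$.*

*(i) Let $h=0$ and $\vartheta\ge C_0(\kappa\eta_\star+\delta\beta_{\max}/a)$. Every schedule of spread $(1-\vartheta)\eta_\star$ is stable with margin $\vartheta/4$.*

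*(ii) Let $\vartheta\ge C_0\eta_\star$ and $\eta=(1+\vartheta)\eta_\star$. Some deterministic schedule with the two values $\bar se^{\pm\eta/2}$ diverges on a test problem.*

Thus the critical log-ratio is $(1+o(1))\eta_\star$ as $\kappa\eta_\star+\delta\beta_{\max}/a\to0$, uniformly over graphs and dimensions. Nonlinearity and heterogeneous curvature do not change the leading constant, although they couple the network modes.

The next theorem allows non-smooth terms and steps of order $\mu/L^2$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $h$ and $\omega\le1/C_0$, every schedule of spread $\frac13\sqrt{a+\beta_{\min}}$ is stable with margin $1/5$.*

We have $\eta_\star=O(\sqrt{a+\beta_{\min}})$ if $\beta_{\min}\ge a$, or if some $\beta\in\mathcal B$ is of order $a$. In these cases, when $\eta_\star$ is small, Theorem 1(ii) shows that Theorem 2 is sharp up to a constant.

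For comparison, one could charge each switch against the contraction of the Lyapunov function of [1]. This allows only $\eta=O(\min\{a,\beta_{\min}\})$. Take $a\asymp\kappa^{-2}$ and $\beta_{\min}\asymp1/\kappa_g$, where $\kappa_g$ is the graph condition number. Theorem 2 then raises the guaranteed spread from $\min\{\kappa^{-2},\kappa_g^{-1}\}$ to $\kappa^{-1}+\kappa_g^{-1/2}$, up to constants.

### B. Random Switching

Let $s_t=\bar se^{j_t\eta/2}$ with $j_t\in\{\pm1\}$ and $\eta>0$. At each iteration the sign flips with probability $q\in(0,1/2]$, independently of the past. The case $q=1/2$ is a fair coin. Put
$$\tau=1-2q,\qquad\Lambda=\tau+\frac1{1-\beta},\qquad\Gamma_q(\beta)=1+\frac1{2q}\Big(\Lambda-\frac{4\tau}\Lambda\Big).$$
The function $\Gamma_q$ is increasing, with $\Gamma_q(0)=1/(1-q)$.

**Theorem 3.** *(i) Suppose $\cosh\eta<\Gamma_q(\beta_0)$ for some $\beta_0\in[0,\beta_{\min}]$. Suppose also that $h=0$ or $q=1/2$. There is a constant $C$, depending only on $(q,\eta,\beta_0)$, such that (5) holds with $\iota=1$ whenever $\omega\le1/C$.*

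*(ii) Suppose $\cosh\eta>\Gamma_q(\beta)$ for some $\beta\in\mathcal B$. Then IPDHG diverges on a test problem for all sufficiently small $a$.*

On a given graph, the small-step threshold is therefore exactly $\cosh\eta=\Gamma_q(\beta_{\min})$. Over all graphs, the critical ratio of the two step sizes is
$$\frac{1+\sqrt{q(2-q)}}{1-q}.$$
It equals $2+\sqrt3$ for a fair coin, and it tends to $1$ as switching becomes rare. Taking $\beta_0=0$ gives constants that do not depend on the graph.

The parameters of [1] give $\cosh\eta=19/(6\sqrt2)>15/7=\Gamma_{1/2}(1/8)$. Hence tossing a fair coin between its two modes diverges on every graph once $\kappa$ exceeds an absolute constant.

### C. Practical Approach for Safe Switching

We now let $\gamma$ change with the step size. For simplicity, take exact gradients and $\delta=0$.

**Proposition 3.** *(i) Suppose $s_t\le\mu/L^2$ and $s_t^2/\gamma_t$ is constant. For every $h$, the quantity $\mathcal V_t=\|e_t\|^2+s_t^2\|D_t-D^\star\|^2_{B_t^\dagger}$ satisfies*
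$$\mathcal V_{t+1}\le\big(1-\min\{\mu s_t,\beta_{\min}(B_t)\}\big)\mathcal V_t.$$

*(ii) Suppose two modes have $\gamma_0,\gamma_1\le1/2$ and $s_0^2/\gamma_0\ne s_1^2/\gamma_1$. For every $N$ there are a graph, a test problem with $s_0,s_1\le\mu/L^2$, and a divergent periodic schedule whose switches are at least $N$ iterations apart.*

Part (i) is the one-step inequality of [1], applied across modes. Part (ii) shows that no other scaling of $\gamma$, and no fixed waiting time, is universally safe.

## VI. Related Work

The convergence results we know for variable steps in related methods restrict the variation asymptotically. Lorenz and Tran-Dinh [5] require summable changes in the Douglas–Rachford step, and Atenas et al. [6] require convergent steps. The decentralized linear rates of Chen, Kuruzov and Scutari [7] require the permitted increases to vanish. Theorems 1–3 allow changes of fixed size forever and locate the point of failure. Fixing the ratio of dual to primal steps, as in Proposition 3(i), is a known device [8].

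The mechanism is classical parametric resonance [10]. Baelde [9] derives a damped Mathieu threshold for primal-dual learning in a periodically modulated environment. Worst-case switching of planar systems is surveyed in [11]. Oscillators with a random two-valued frequency were solved in [12], and our second-moment operator is the standard one for Markov jump systems [13]. Our stability results go beyond a single linear oscillator: they cover every nonlinear problem in the class, with all modes coupled.

The rotation in (2) is familiar from Douglas–Rachford splitting on subspaces [14]. We also borrow averaging correctors [15], hypocoercive cross terms [16], and the usual Lyapunov terms for reference points [17] and compression memories [18].

## VII. Numerical Values

The table evaluates the critical ratio $e^\eta$ from Theorem 3. No simulation is involved. The ratio used in [1] is $4.24$.

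| $\beta_{\min}$ | $q=1/2$ | $q=0.1$ | $q=0.01$ |
|---|---|---|---|
| $1/8$ | 4.04 | 4.75 | 29.6 |
| $10^{-2}$ | 3.75 | 1.89 | 3.77 |
| $10^{-4}$ | 3.73 | 1.60 | 1.22 |

For small $q$ and $\beta$ we have $\Gamma_q(\beta)-1\approx q+\beta/q$. The most harmful switching probability is therefore near $\sqrt{\beta_{\min}}$.

## VIII. Conclusion

The nodes of IPDHG may switch oracles freely, but the step size can be switched only within limits, which we have identified. For non-smooth $h$ our threshold is exact only for the fair coin. We have not determined the exact non-smooth threshold under arbitrary switching or for $q<1/2$.

# Appendix

## A. Basic Results and Inequalities

For one coordinate, write $\xi=(e,u)$, $E=e^2+u^2$ and $\chi=\rho^{-1}-\rho$. Let $\xi^\circ=M_\rho(e-\rho v,u)$ be the noiseless update before the proximal step. Direct expansion gives
$$|M_\rho(w,u)|^2=c^2\big[(c^2+\beta\rho^{-2})w^2+(c^2+\beta\rho^2)u^2+2c\sigma\chi wu\big].\tag{6}$$
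If a quadratic form $U$ has matrix $I+O(\sigma)$, then
$$U(e-\rho v,u)=U(e,u)-2\rho ev+O\big(\sigma|v|\sqrt E+v^2\big).\tag{7}$$

The following lemma reduces stability to the noiseless update.

**Lemma 1.** *Let $\eta\le\eta_0$. Let $V$ be a function of the full vector $\xi$, possibly depending on the previous mode. Suppose that $K^{-1}\|\xi\|^2\le V\le K\|\xi\|^2$, that $\nabla V$ is $K$-Lipschitz, and that either $h=0$ or $V=\|\xi\|^2$. Suppose that for some $\iota\le1$, whenever (3) holds,*
$$\mathbb EV(\xi^\circ)\le V(\xi)-\iota\big(a\|e\|^2+\|u\|_B^2\big),\tag{8}$$
*where the expectation is over the mode if it is random. Then (5) holds whenever $\omega\le\iota/C$, with $C$ depending only on $K$ and $\eta_0$.*

*Proof.* Condition on the past, the step size and the choice of oracles. Put $\delta'=\delta\beta_{\max}$, $\bar\nu=\mathbf z^\star-\bar s\bar{\mathbf F}$ and $\tilde e=\tilde{\mathbf z}_t-\mathbf z^\star$. We may assume $\omega\le1$, so $a$, $\kappa a$ and $\delta'$ are at most $1$.

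The noise in (2) has mean zero, and the proximal step does not increase $V$. Since $\nabla V$ is Lipschitz,
$$\mathbb EV(\xi^+)\le V(\xi^\circ)+O\big(\mathbb E\|\zeta\|^2+\delta'\|H_t-\bar\nu\|^2+\delta'\,\mathbb E\|\nu_t-\bar\nu\|^2\big).$$
Let $\Sigma'_t$ be the first term of $\Sigma_t$. The definitions of the oracles and the coordinate formula for $\nu_t-\nu_t^\star$ give
$$\mathbb E\|\zeta\|^2\le2\kappa^2a^2(\|e\|^2+\|\tilde e\|^2)+2\bar s^2\Sigma_t',$$
$$\mathbb E\|\nu_t-\bar\nu\|^2=O\big(\|e\|^2+\|u\|_B^2+\mathbb E\|\zeta\|^2+\bar s^2\|\bar{\mathbf F}\|^2\big).$$
Using $\alpha\delta\le1-\alpha$, we also have
$$\mathbb E\|H_{t+1}-\bar\nu\|^2\le(1-\alpha)\|H_t-\bar\nu\|^2+\alpha\,\mathbb E\|\nu_t-\bar\nu\|^2,\qquad\mathbb E\|\tilde e^+\|^2=(1-p)\|\tilde e\|^2+p\|e\|^2 .$$

Consider
$$\tilde\Phi=V+C_1\frac{\delta'}\alpha\|H-\bar\nu\|^2+C_2\frac{\kappa^2a^2}p\|\tilde e\|^2.$$
Choose $C_1$ so that half the decay of the second term absorbs the errors in $\|H_t-\bar\nu\|^2$. Then choose $C_2$ to do the same for $\|\tilde e\|^2$. The remaining errors are
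$$O(\omega a)(\|e\|^2+\|u\|_B^2)+O(\bar s^2\Sigma_t).$$
After averaging over the mode, half of the decrease in (8) absorbs the first of these. Since $\|u\|_B^2\ge\beta_{\min}\|u\|^2$, we obtain $\mathbb E\tilde\Phi^+\le(1-\lambda)\tilde\Phi+O(\bar s^2\,\mathbb E\Sigma_t)$. Finally, $\tilde\Phi$ and $\Phi$ agree up to constants. ∎

## B. Proof of Theorem 1

Take $\eta=(1\mp\vartheta)\eta_\star$ and $\varepsilon=\kappa\eta$. Then $\varepsilon=O(\vartheta/C_0)$. In part (ii) we use $\kappa=1$ in these estimates, which is legitimate because $v=ae$ in (4). Implied constants are absolute, and $C_0$ is taken large.

Since $\eta_\star\ge\pi\sqrt a$, we have $a\le\eta^2$. Write $v=\kappa a\phi$, so that $\|\phi\|\le\|e\|$. We will use
$$v^2\le\varepsilon^2a\phi^2,\qquad|\chi|\le\eta+O(\eta^3),\qquad\sigma|v|\sqrt E\le\varepsilon\beta E+v^2/\varepsilon .$$
By (6) and (7), every coordinate satisfies
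$$|\xi^\circ|^2-E=-2\rho ev-\beta E+2c^3\sigma\chi eu+O(\varepsilon)(\beta E+a\phi^2).\tag{9}$$

If $\sigma\le2\eta$, then $\xi^\circ-\xi=\sigma(-u,e)+O(\sigma\eta\sqrt E+|v|)$. Write $(e,u)=\sqrt E(\cos\varphi,\sin\varphi)$. Any function $P$ with $\nabla P(0)=0$ and $O(1)$-Lipschitz gradient then satisfies
$$P(\xi^\circ)-P(\xi)=\sigma\,\partial_\varphi P(\xi)+O\big(\sigma\eta E+|v|\sqrt E+v^2\big).\tag{10}$$
We apply this to $P=eu$ and to
$$\Psi=E\int_0^\varphi\Big(\frac2\pi-|\sin2x|\Big)dx .$$
The integral is periodic in $\varphi$ and has a Lipschitz derivative, so $\nabla\Psi$ is Lipschitz. Moreover,
$$\partial_\varphi(eu)=e^2-u^2,\qquad\partial_\varphi\Psi=\tfrac2\pi E-2|eu| .$$

**Part (i).** For each coordinate we construct a function $V$ satisfying
$$V(\xi^\circ)-V(\xi)\le-2(\rho ev-ae^2)-\tfrac\vartheta2(ae^2+\beta u^2)+O(\varepsilon)a\phi^2.\tag{11}$$

*Case 1: $\sigma\ge2\eta$.* Take $V=E$. Here $2\sigma|\chi eu|\le0.6\beta E$, so (9) gives (11).

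*Case 2: $a/(4\eta)\le\sigma<2\eta$.* Take
$$V=E+\eta\Psi+\frac a\sigma eu.$$
Both added terms have coefficients at most $4\eta$. The definition of $\eta_\star$ gives $\sigma\eta=O(\beta+a)$. Also, $\eta|v|\sqrt E\le\varepsilon a(\phi^2+E)$. Adding (9) and (10) yields
$$\begin{aligned}V(\xi^\circ)-V(\xi)={}&-2(\rho ev-ae^2)-\Big(\beta+a-\frac2\pi\sigma\eta\Big)E\\&-2\sigma(\eta|eu|-\chi eu)+O(\varepsilon)\big((\beta+a)E+a\phi^2\big).\end{aligned}\tag{12}$$
Now $\frac2\pi\sigma\eta\le(1-\vartheta)(\beta+a)$ and $\chi eu\le\eta|eu|+O(\eta^3)E$. This proves (11).

*Case 3: $\sigma<a/(4\eta)$, including $\beta=0$.* Put $k=2\eta^2/a\ge2$ and take $V=E+k\sigma eu$. Then $k\sigma\le\eta/2$ and $k\beta\le a/8$. Furthermore,
$$k\sigma|v|\sqrt E\le\varepsilon k\beta E+kv^2/\varepsilon=\varepsilon k\beta E+2\varepsilon a\phi^2.$$
By (10), the cross term changes by $k\beta(e^2-u^2)+O(\varepsilon)(k\beta E+a\phi^2)$. In (9) we use
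$$2\sigma|\chi eu|\le ae^2+\beta\chi^2u^2/a\le ae^2+0.6k\beta u^2 .$$
The total change is at most
$$-2(\rho ev-ae^2)-\tfrac78ae^2-0.4k\beta u^2+O(\varepsilon)(ae^2+k\beta u^2+a\phi^2),$$
which again gives (11).

Sum (11) over the coordinates. By (3),
$$\sum(\rho ev-ae^2)\ge-\eta a\|e\|^2,\qquad\sum\phi^2\le\|e\|^2.$$
Hence (8) holds with $\iota=\vartheta/4$. The summed function is $(1+O(\eta))\|\xi\|^2$ and has $O(1)$-Lipschitz gradient. Also $\omega\le\kappa^2\eta_\star^2+\delta\beta_{\max}/a\le\vartheta/C_0$, so Lemma 1 applies.

**Part (ii).** Use the test problem for an eigenvalue attaining $\eta_\star$. Then $\frac2\pi\sigma\eta=(1+\vartheta)(\beta+a)$, which places this coordinate in Case 2.

Along the deterministic recursion (4), choose $\rho_t=e^{\pm\eta/2}$ so that $\chi e_tu_t\ge0$. Then $\chi eu\ge\eta|eu|$. Since $v=ae$, we also have $\rho ev-ae^2=O(\eta)aE$. Equation (12) now gives
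$$V(\xi_{t+1})-V(\xi_t)\ge\tfrac\vartheta2(\beta+a)|\xi_t|^2 .$$
As $V=(1+O(\eta))|\xi|^2$ and $\xi_0\ne0$, the sequence $\xi_t$ grows exponentially. ∎

## C. Proof of Theorem 2

Take $C_0\ge16$, so that $a\le\kappa^2a\le1/16$ and $\eta\le1/4$. Then $e^\eta\le1.3$ and $2\chi^2\le(a+\beta_{\min})/4$.

Let $w=e-\rho v$. For $\beta>0$, use (6) together with $2\sigma|\chi wu|\le\frac12\beta u^2+2\chi^2w^2$ to obtain
$$|\xi^\circ|^2\le(1-0.7\beta)(w^2+u^2)+\tfrac12\beta u^2+\tfrac14(a+\beta)w^2\le\Big(1+\frac a4\Big)w^2+\Big(1-\frac\beta5\Big)u^2 .$$
The final bound also holds for $\beta=0$. By (3),
$$\|w\|^2\le(1-2\rho a+\rho^2\kappa^2a^2)\|e\|^2\le(1-a)\|e\|^2.$$
Thus $V=\|\xi\|^2$ satisfies (8) with $\iota=1/5$, and Lemma 1 applies. ∎

## D. Proof of Theorem 3

**Step 1: Second moments.** For a coordinate and a sign $j$, let
$$X=(E,N,Z)^\top=\big(e^2+u^2,\ j(e^2-u^2),\ 2jeu\big)^\top .$$
Note that $N^2+Z^2=E^2$. Put $d=\cosh\eta-1$, $A=\cosh(\eta/2)$, $S=\sinh(\eta/2)$ and $x=1-\beta$.

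Expanding $M_\rho\xi$ with $\rho=e^{j\eta/2}$ shows that $X$ is mapped to $xGX$, where for both signs
$$G=\begin{pmatrix}1+\beta d&-\beta\sinh\eta&-2c\sigma S\\ \beta\sinh\eta&1-2\beta-\beta d&-2c\sigma A\\-2c\sigma S&2c\sigma A&1-2\beta\end{pmatrix}.$$
A switch negates $N$ and $Z$. Evaluate $X$ with the sign of the previous iteration. When $v=0$, we then have
$$\mathbb EX^+=\mathcal TX,\qquad\mathcal T=xG\operatorname{diag}(1,\tau,\tau).$$

The matrix $G$ preserves $E^2-N^2-Z^2$ and has determinant $1$. Each of its diagonal cofactors therefore equals the corresponding diagonal entry. Writing $G'=G_{22}+G_{33}$, we get
$$\begin{aligned}\det(I-\mathcal T)&=1-x(G_{11}+\tau G')+x^2(\tau^2G_{11}+\tau G')-x^3\tau^2\\&=\beta\big[(1+x\tau)^2-4x^2\tau-2qdx(1+x\tau)\big]\\&=2q\beta x^2\Lambda\,\big(\Gamma_q(\beta)-\cosh\eta\big).\end{aligned}\tag{13}$$

**Step 2: A Lyapunov function.** Split $\mathcal T$ into blocks after the first row and column. Since $G_{22},G_{33}\le1$ and $G_{23}G_{32}\le0$, we have $\det(I-\mathcal T_{22})\ge(1-\tau)^2>0$. Define
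$$\ell=\mathcal T_{12}(I-\mathcal T_{22})^{-1},\qquad V=E+\ell_1N+\ell_2Z.$$
By the Schur complement formula, when $v=0$,
$$\mathbb EV^+=V-\Delta E,\qquad\Delta=\frac{\det(I-\mathcal T)}{\det(I-\mathcal T_{22})}.\tag{14}$$

Assume the hypothesis of (i), and let constants depend on $(q,\eta,\beta_0)$. For $\beta\in[\beta_0,1/2]$, equation (13) gives $\Delta\ge\beta/C$. Also $\ell=O(\sigma)$.

We claim that $|\ell|<1$. This is clear if $\beta=0$. Otherwise, increase the spread from $0$, where $\ell=0$, to $\eta$. Throughout, $\Delta>0$. At a first point where $|\ell|=1$, the form $V$ would be nonnegative for both signs and would vanish at some $\xi\ne0$. Then (14) would give $0\le\mathbb EV^+=-\Delta E<0$, a contradiction. By compactness, $|\ell|$ is bounded away from $1$ on $[\beta_0,1/2]$.

**Step 3: Stability.** The form $V\circ M_\rho$ has matrix $I+O(\sigma)$. Apply (7) and (14), and sum over the coordinates. Using $O(\sigma|v|\sqrt E)\le\frac12\Delta E+O(v^2)$ and (3), we obtain
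$$\mathbb EV(\xi^\circ)-V(\xi)\le-\tfrac12\sum\Delta E-2e^{-\eta/2}a\|e\|^2+O(\kappa^2a^2)\|e\|^2 .$$
For small $\omega$, this is (8) with a constant margin.

If $q=1/2$, then $\mathcal T_{12}=0$ and $V=\|\xi\|^2$, so every $h$ is allowed. Lemma 1 proves (i).

**Step 4: Divergence.** Under the hypothesis of (ii), equation (13) is negative. Hence $\mathcal T$ has a real eigenvalue greater than $1$.

Let $\mathcal L_a$ be the one-step expectation operator of (4), acting on pairs $(U_+,U_-)$ of quadratic forms indexed by the previous sign. For $a=0$, the pairs $E,N,Z$ span an invariant subspace on which it has the eigenvalues of $\mathcal T$. By continuity, $\mathcal L_a$ has spectral radius $\varrho>1$ for all small $a$.

A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius [19, Theorem 1.3.2]. Applied to the cone of positive semidefinite pairs, this gives a nonzero pair with
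$$\mathbb EU_{j_{t-1}}(\xi_t)=\varrho^{t-2}\,\mathbb EU_{j_1}(\xi_2).$$
The two possible values of $\xi_1$ are linearly independent. The next step is invertible for small $a$, and it uses either sign with positive probability. So the right side is positive, and $\mathbb E|\xi_t|^2$ grows exponentially. ∎

## E. Proofs of the Propositions

**Proof of Proposition 1.** Use the test problem for $\beta=1/8$. Then $c^2=7/8$, $\cos4\theta=1/8$ and $e^\eta=3\sqrt2$.

If the factors $\operatorname{diag}(1-\rho a,1)$ in (4) are omitted, the product over one period has trace
$$c^8\big(2\cos^24\theta-2\cosh\eta\,\sin^24\theta\big)<-4.377c^8 .$$
Restore these factors one at a time. They commute with $T_\rho$, and each of the two changes of frame has norm $e^{\eta/2}$. A restored factor therefore changes the trace by at most $c^8e^\eta\mu s_t$. The total change is at most
$$c^8\cdot3\sqrt2\cdot\frac4{\kappa^2}\Big(\frac1{4\sqrt2}+\frac1{24}\Big)<0.927c^8 .$$

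The trace thus has modulus above $3.45(7/8)^4>2$, while the determinant lies in $(0,1)$. So the period map has one expanding and one contracting eigendirection. At least one of the two possible vectors $\xi_1$ lies outside the contracting direction, and we choose the first step accordingly. ∎

**Proof of Proposition 2.** Let $\mathcal E_t=\sum_i(H^i_t-H^{i,w}_t)$, so that $\mathcal E_0=0$. If node $i$ uses $\alpha^i_t$, then
$$\mathcal E_{t+1}-\mathcal E_t=\sum_i\alpha_t^i\big((I-W)Q_t\big)^i .$$
The columns of $I-W$ sum to zero. This increment therefore vanishes except at $t=T$, where it equals $(\alpha_0-\alpha)((I-W)Q_T)^1\ne0$.

For $t>T$ it follows that $\sum_i(D^i_{t+1}-D^i_t)=\frac\gamma{2s}\mathcal E_{T+1}$, so $D_t$ is unbounded. On the other hand, $\mathbf z_{t+1}=\mathbf z_t-s(\mathcal G_t+D_{t+1})$. If $\mathbf z_t$ were bounded, then $\mathcal G_t$ and hence $D_t$ would be bounded. ∎

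**Proof of Proposition 3.** (i) Put
$$\mathbf d=s_t(D_t-D^\star),\qquad w=e_t-s_t(\mathbf F(\mathbf z_t)-\mathbf F(\mathbf z^\star)),\qquad\nu=w-\mathbf d.$$
Since $s_t^2B_t^\dagger$ is constant,
$$\mathcal V_{t+1}\le\|(I-B_t)\nu\|^2+\|\mathbf d+B_t\nu\|^2_{B_t^\dagger}\le\|\nu\|^2+2\langle\mathbf d,\nu\rangle+\|\mathbf d\|^2_{B_t^\dagger}=\|w\|^2+\|\mathbf d\|^2_{B_t^\dagger}-\|\mathbf d\|^2 .$$
The claim follows from $\|w\|^2\le(1-\mu s_t)\|e_t\|^2$ and $\|\mathbf d\|^2\ge\beta_{\min}(B_t)\|\mathbf d\|^2_{B_t^\dagger}$.

(ii) Label the modes so that $\varrho=(s_1/\sqrt{\gamma_1})/(s_0/\sqrt{\gamma_0})<1$. Take rings of growing size with weights $1/3$, so that the least positive eigenvalue $\lambda'$ of $I-W$ tends to $0$. Use its test problem with $\mu=L=\lambda'$.

Let $\sin^2\theta_j=\gamma_j\lambda'/2$. In the coordinates $(e,\ s_j\cot\theta_j\,(D-D^\star))$, one step of mode $j$ is
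$$\cos\theta_j\,R_{\theta_j}\operatorname{diag}(1-\mu s_j,1).$$
Run mode $j$ for $\lfloor\pi/(2\theta_j)\rfloor$ iterations, a number that tends to infinity. The product of these steps tends to $R_{\pi/2}$, and the change of coordinates tends to $\operatorname{diag}(1,\varrho)$. The period map therefore tends to
$$\operatorname{diag}(1,\varrho^{-1})\,R_{\pi/2}\operatorname{diag}(1,\varrho)\,R_{\pi/2}=-\operatorname{diag}(\varrho,\varrho^{-1}).$$
The initial state lies along the expanding direction of this limit. Hence the schedule diverges on every sufficiently large ring. ∎
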